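# How much independence do stochastic first-order methods need? Sharp worst-case rates under $q$-wise independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ gradient queries and independent noise of variance $\sigma^2$, an $L$-smooth convex function can be minimized from distance $R$ to accuracy $O(LR^2/N^2+\sigma R/\sqrt N)$. This work asks what happens when any $q$ of the noise terms are i.i.d., but the whole sequence need not be. We consider deterministic span methods, which include all fixed-step methods, and fix $L,R,\sigma$. We show that the classical rate is attainable if and only if $q=\Omega(N)$.

For $2\le q\le\sqrt N$, we determine the minimax risk with its constant: it equals $(1+o(1))\,\sigma R\log N/(4\pi\sqrt N)$. This value is attained by an accelerated method with a long-memory proximal term, which only requires uncorrelated noise. To first order, $\sqrt N$-wise independence is therefore worth no more than the absence of correlation.

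## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be smooth and convex, and consider the problem

$$\min_{x\in\mathbb R^d} f(x).$$

A stochastic first-order method queries points $x_0,\dots,x_{N-1}$, receives the answers

$$\hat g_k=\nabla f(x_k)+\varepsilon_k,$$

and outputs a point $x_N$. Its guarantees depend on the variance of the $\varepsilon_k$'s, and also on how they depend on one another. Three assumptions are natural.

**Conditionally centered noise.** Each $\varepsilon_k$ has zero mean given the entire past, as is the case for independent zero-mean noise. This is the standard assumption.

**Uncorrelated noise.** One only knows that $\mathbb E\langle\varepsilon_k,\varepsilon_l\rangle=0$ for $k\ne l$.

**Noise with limited independence.** Any $q$ of the $\varepsilon_k$'s are independent. Such sequences are the usual substitute for independent ones when randomness is generated from a short seed.

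Rubbens, Colla and Hendrickx [1] analyze conditionally centered noise through a semidefinite program (SDP). Their formulation keeps two families of consequences of that assumption:

$$\mathbb E\langle\varepsilon_k,\varepsilon_l\rangle=0\quad(l\neq k),\qquad\qquad \mathbb E\langle\varepsilon_k,x_i\rangle=\mathbb E\langle\varepsilon_k,\nabla f(x_i)\rangle=0\quad(i\le k).\tag{1}$$

The first family follows from pairwise independence. The second does not, since $\nabla f(x_i)$ is a nonlinear function of all earlier noise terms. Quadratic functions cannot reveal the difference: on them, the expected error of a fixed-step method depends only on the first two moments of the noise.

**Goal.** Given $q$, we seek the best worst-case guarantee achievable under $q$-wise independent noise. In particular, we ask what losing the second family in (1) costs, and how large $q$ must be to avoid this cost.

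### 1.1 Related works

**Conditionally centered noise.** In this setting, a fixed-step accelerated method satisfies

$$\mathbb E[f(x_N)-f_\star]\le C\Big(\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt N}\Big)\tag{2}$$

for an absolute constant $C$ [2, 3], and this order is optimal [4]. The SDP of [1] extends performance estimation [5, 6] to this setting. Hu and Ouyang [7] have since given an exact SDP of polynomial size, and Grimmer and Shen [8] the exact last-iterate rate of the stochastic gradient method with short steps. All these results use conditional centering.

**Dependent noise.** Rates for dependent samples are usually derived from a mixing or Markov assumption [9, 10]; see also [11]. Limited independence gives no useful mixing, since $q$ terms may determine all the others. Closest to our upper bound is the work of Koloskova et al. [12] on gradient descent with noise obtained by a linear transformation of independent vectors. Their convex rate is not accelerated and holds up to polylogarithmic factors.

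**Partial sums.** The Rademacher–Menshov inequality shows that the maximal partial sum of an orthogonal sequence can exceed its independent counterpart by a factor $\log N$. The extremal examples are built from the Hilbert matrix [13]. For $\pm1$ random walks, this factor persists under pairwise independence but disappears under 4-wise independence [14]. The constant $1/\pi$ that we obtain also governs triangular truncation of matrices [15].

**Techniques.** Our upper bound combines the usual accelerated scheme [2] with Landau's square-root argument [16], also used in private counting [17]. Our lower bound uses a smoothed resisting oracle [4, 18], a matrix completion in the style of Parrott and Arveson [19, 20], and the polynomial construction of $q$-wise independent variables [21]. The idea of one convex function containing a trap for every realization comes from generalization lower bounds [22, 23].

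### 1.2 Contribution

Let $\Lambda=LR\sqrt N/\sigma$. We

- give a fixed-step method that, under uncorrelated noise and for any integer $1\le T<N$, has expected error at most
$$\frac{2LR^2}{T^2}+\Big(\frac{\log T}{\pi}+3\Big)\frac{\sigma R}{\sqrt{N-T}}\qquad\text{(Theorem 1);}$$
- construct, for every deterministic span method, an instance with identically distributed, $q$-wise independent noise on which the expected error is at least
$$\Big(\frac{\log K}{2\pi}-4\log\log K\Big)\frac{\sigma R}{\sqrt N},\qquad K=\min\{\Lambda,N/q\},$$
provided $K$ is large enough (Theorem 2).

With $T=\lceil\sqrt\Lambda\rceil$, the leading terms agree whenever $q\le N/\Lambda$. Section 5 deduces the minimax risk, the threshold $q=\Omega(N)$, and consequences for strongly convex functions and for the SDP of [1].

The lower bound is asymptotic in nature, and it uses a large dimension. It does not cover methods with their own source of randomness (Remark 1).

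### 1.3 Notation

All spaces are Euclidean and logarithms are natural. We write $[N]=\{0,\dots,N\}$ and $H_m=\sum_{i=1}^m 1/i$.

**Function classes.** The class of $L$-smooth $\mu$-strongly convex functions is $\mathcal F_{\mu,L}$, with $\mu=0$ in the convex case. A minimizer of $f$ is denoted by $x_\star$, and $f_\star=f(x_\star)$. The parameters $L,R,\sigma$ are positive.

**Random variables.** A sequence is $q$-wise independent if any $q$ of its terms are mutually independent.

## 2 Preliminaries: problem definition and tools

**Definition 1 (Span method).** A span method generates
$$x_{k+1}=x_0+\sum_{j=0}^k\alpha_{k,j}\,\hat g_j,\qquad k\in[N-1].$$
Each $\alpha_{k,j}$ is a deterministic function of the scalar products $\langle\hat g_i,\hat g_l\rangle$ and the exact values $f(x_i)$, for $i,l\le k$. The method is fixed-step if these functions are constant.

The methods studied in [1] are the fixed-step ones, which cover momentum, averaging and mini-batching. Definition 1 also allows clipping and norm-based adaptive stepsizes.

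**Definition 2 (Noise classes).** A sequence $(\varepsilon_k)_{k\in[N-1]}$ belongs to

- $\Omega_{\rm unc}$ if the matrix $(\mathbb E\langle\varepsilon_k,\varepsilon_l\rangle)_{k,l}$ is at most $\sigma^2I$ in the semidefinite order;
- $\Omega_q$, for $2\le q\le N$, if it is $q$-wise independent and identically distributed, with $\mathbb E[\varepsilon_k]=0$ and $\mathbb E\|\varepsilon_k\|^2\le\sigma^2$.

The minimax risk is
$$\mathcal R_q=\inf_{\text{span methods}}\ \sup\big\{\mathbb E[f(x_N)-f_\star]\ :\ d\in\mathbb N,\ f\in\mathcal F_{0,L},\ \|x_0-x_\star\|\le R,\ \varepsilon\in\Omega_q\big\},$$
where $f$ and $x_0$ are deterministic. We define $\mathcal R_{\rm unc}$ in the same way. Since the noise classes are nested, $\mathcal R_N\le\dots\le\mathcal R_2\le\mathcal R_{\rm unc}$.

We rely on two classical facts.

**Hilbert's inequality [24].** For real numbers $z_1,\dots,z_m$,
$$\sum_{s\ge0}\Big(\sum_{i=1}^m\frac{|z_i|}{i+s}\Big)^2\le\pi^2\sum_{i=1}^m z_i^2.\tag{3}$$

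**Moreau envelopes [25].** Let $\psi$ be a maximum of finitely many affine functions, called its pieces, and let $K>0$. We call
$$f(x)=\min_{\|y\|\le1}\Big\{\psi(y)+\frac K2\|x-y\|^2\Big\}\tag{4}$$
the envelope of $\psi$. It belongs to $\mathcal F_{0,K}$. Its minimum value and minimizers are those of $\psi$ on the unit ball. Moreover, $\nabla f(x)=K(x-y)$, where $y$ is the minimizer in (4), called the proximal point of $x$.

The optimality condition in (4) reads $g+\nu y+K(y-x)=0$ for some $g\in\partial\psi(y)$ and $\nu\ge0$. With $\rho=K/(K+\nu)\in(0,1]$, it gives
$$y=\rho\,(x-g/K),\qquad \nabla f(x)=K(1-\rho)x+\rho g.\tag{5}$$

## 3 An accelerated method for uncorrelated noise

### 3.1 The method

Fix an integer $1\le T<N$, and set
$$a_k=2k-1,\qquad b_k=\Big\lceil\frac{(N-T)a_k}{T^2}\Big\rceil,\qquad p_m=\frac1{2m-1}-\frac1{2m+1},\qquad \beta=\frac{2\sigma T^2}{\pi R\sqrt{N-T}}.$$
Then $\sum_{k=1}^Tb_k\le N$ and $\sum_{m\ge k}p_m=1/(2k-1)$. Let $y_0=x_0$, and $z_j=x_0$ for all $j\le0$. For $k=1,\dots,T$, compute

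$$
\begin{aligned}
\bar x_k&=\frac{(k-1)^2y_{k-1}+a_kz_{k-1}}{k^2},\\
G_k&=a_k\times(\text{mean of }b_k\text{ new answers at }\bar x_k),\\
z_k&=\frac{4Lz_{k-1}+\beta\sum_{m\ge1}p_mz_{k-m}-G_k}{4L+\beta},\\
y_k&=\frac{(k-1)^2y_{k-1}+a_kz_k}{k^2},
\end{aligned}\tag{6}
$$

and output $x_N=y_T$. This is a fixed-step method.

With $\beta=0$, (6) is a standard mini-batch accelerated method. The new term pulls $z_k$ toward all earlier iterates, with weights $p_m$ of order $m^{-2}$. In the analysis, it produces a negative quadratic term that absorbs the noise on every realization.

### 3.2 Convergence guarantee

Let $M$ be the symmetric $T\times T$ matrix with $M_{kk}=2$ and $M_{jk}=-p_{|j-k|}$ for $j\ne k$. Let $\varrho=(1/(2k-1))_{k=1}^T$ and $\lambda=\log T+5$.

**Lemma 1.** The matrix $M$ is positive definite, and $(M^{-1})_{kk}\le2\lambda/\pi^2$ for all $k$. The vector $\tau=M^{-1}\varrho$ lies in $[0,1]^T$ and satisfies $\varrho^\top\tau\le\lambda/2$.

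*Proof.* The Fourier series of $|\sin(\omega/2)|$ gives
$$2-2\sum_{m\ge1}p_m\cos m\omega=\frac\pi2\,|1-e^{i\omega}|.$$
Given $s\in\mathbb R^T$, write $(1-\zeta)^{1/2}\sum_{k=1}^T s_k\zeta^{k-1}=\sum_{j\ge0}c_j\zeta^j$. By Parseval's identity, $s^\top Ms=\frac\pi2\sum_jc_j^2$, which is positive if $s\neq0$.

Multiplying by $(1-\zeta)^{-1/2}$ yields $s_k=\sum_{j=0}^{k-1}\binom{2j}{j}4^{-j}c_{k-1-j}$. Since $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$ for $j\ge1$, the Cauchy–Schwarz inequality gives
$$s_k^2\le\Big(1+\frac{1+\log T}{\pi}\Big)\frac2\pi\,s^\top Ms\le\frac{2\lambda}{\pi^2}\,s^\top Ms.$$
The bound on the diagonal follows, because $(M^{-1})_{kk}=\max_{s\ne0}s_k^2/s^\top Ms$.

Next, $2I-M$ has nonnegative entries and row sums smaller than $2$. By the Neumann series, $M^{-1}$ has nonnegative entries. As $M\mathbf 1\ge\varrho\ge0$ entrywise, we get $0\le\tau\le\mathbf 1$. Hence $\varrho^\top\tau\le\sum_k\varrho_k\le1+\frac12\log(2T-1)\le\lambda/2$. ∎

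**Theorem 1.** Let $f\in\mathcal F_{0,L}$ and $\varepsilon\in\Omega_{\rm unc}$. Let $x_0$ satisfy $\mathbb E\|x_0-x_\star\|^2\le R^2$; it may be random and depend on the noise. Then method (6) satisfies
$$\mathbb E[f(x_N)-f_\star]\le\frac{2LR^2}{T^2}+\Big(\frac{\log T}{\pi}+3\Big)\frac{\sigma R}{\sqrt{N-T}}.$$

*Proof.* Assume without loss of generality that $x_\star=0$ and $f_\star=0$. Write $g_k=\nabla f(\bar x_k)$ and $G_k=a_kg_k+\xi_k$.

We have $y_k-\bar x_k=a_k(z_k-z_{k-1})/k^2$ and $a_k\le2k$. Smoothness, followed by convexity, gives

$$
\begin{aligned}
k^2f(y_k)&\le(k-1)^2\big(f(\bar x_k)+\langle g_k,y_{k-1}-\bar x_k\rangle\big)+a_k\big(f(\bar x_k)+\langle g_k,z_k-\bar x_k\rangle\big)+2L\|z_k-z_{k-1}\|^2\\
&\le(k-1)^2f(y_{k-1})+\langle G_k-\xi_k,z_k\rangle+2L\|z_k-z_{k-1}\|^2.
\end{aligned}\tag{7}
$$

By (6), $G_k=4L(z_{k-1}-z_k)+\beta\big(\sum_mp_mz_{k-m}-z_k\big)$. For the first part of $G_k$,
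$$4L\langle z_{k-1}-z_k,z_k\rangle+2L\|z_k-z_{k-1}\|^2=2L\|z_{k-1}\|^2-2L\|z_k\|^2.$$
For the second part,
$$\sum_{k=1}^T\Big\langle\sum_{m\ge1}p_mz_{k-m}-z_k,\ z_k\Big\rangle=\sum_{k=1}^T\varrho_k\langle x_0,z_k\rangle-\frac12\sum_{j,k=1}^TM_{jk}\langle z_j,z_k\rangle.$$
We sum (7) over $k$, and then maximize the right-hand side over $z_1,\dots,z_T$:

$$
\begin{aligned}
T^2f(y_T)&\le2L\|x_0\|^2+\sum_k\langle\beta\varrho_kx_0-\xi_k,z_k\rangle-\frac\beta2\sum_{j,k}M_{jk}\langle z_j,z_k\rangle\\
&\le\Big(2L+\frac\beta2\varrho^\top\tau\Big)\|x_0\|^2-\Big\langle x_0,\sum_k\tau_k\xi_k\Big\rangle+\frac1{2\beta}\sum_{j,k}(M^{-1})_{jk}\langle\xi_j,\xi_k\rangle.
\end{aligned}\tag{8}
$$

This holds on every realization. Since the batches are disjoint,
$$(\mathbb E\langle\xi_j,\xi_k\rangle)_{j,k}\preceq\sigma^2\operatorname{diag}(a_k^2/b_k).$$
The right-hand matrix has trace at most $V=\sigma^2T^4/(N-T)$. Taking expectations in (8), and using Lemma 1 and the Cauchy–Schwarz inequality, we obtain
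$$T^2\,\mathbb E[f(y_T)]\le2LR^2+\frac{\beta\lambda R^2}4+R\sqrt V+\frac{\lambda V}{\pi^2\beta}=2LR^2+\Big(\frac\lambda\pi+1\Big)R\sqrt V,$$
where the equality uses $\beta=2\sqrt V/(\pi R)$. The claim follows from $5/\pi+1\le3$. ∎

## 4 A matching lower bound under $q$-wise independence

Let
$$\ell(K)=\frac{\log K}{2\pi}-4\log\log K.$$

**Theorem 2.** Let $q\ge2$ and $e^{128}\le K\le\min\{LR\sqrt N/\sigma,\ N/q\}$. For every span method started at $x_0=0$, there exist a function $f\in\mathcal F_{0,L}$ with a minimizer of norm at most $R$, and a noise $\varepsilon\in\Omega_q$, such that
$$\mathbb E[f(x_N)-f_\star]\ge\ell(K)\,\frac{\sigma R}{\sqrt N}.$$
Each $\varepsilon_k$ is uniform on a set $\{\pm\sigma\mathbf e_1,\dots,\pm\sigma\mathbf e_D\}$ of signed, scaled basis vectors. The joint law of the noise does not depend on the method.

The proof has three steps. Section 4.1 builds a function on which progress requires finding new directions. Section 4.2 builds one orthogonal noise sequence that hides these directions from the method. Section 4.3 merges many rotated copies of this run into a single function and a $q$-wise independent noise.

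**Normalization and parameters.** Rescaling points by $R$ and values by $\sigma R/\sqrt N$ maps span methods to span methods. We may thus assume $R=1$ and $\sigma=\sqrt N$. Then $L\ge K$, so it suffices to construct a function in $\mathcal F_{0,K}$. Set
$$r=\lceil\log K\rceil,\qquad m=\lfloor\sqrt K/r^9\rfloor,\qquad n=2r^2m,\qquad\eta=3n/K.$$
From $e^{128}\le K\le N$ we get $r\ge128$ and $\sqrt K\ge r^{11}$, and hence
$$r^4\le n\le2\sqrt K/r^7,\qquad4rn\le N,\qquad H_m\le r.\tag{9}$$

We group the queries into stages, indexed by $\mathcal T=\{n/r,\dots,n-n/r-1\}$. With $b=\lceil N/|\mathcal T|\rceil$, query $k\in[N-1]$ belongs to stage $t(k)=n/r+\lfloor k/b\rfloor$. We put $t(N)=t(N-1)$. Finally, let
$$\delta=\frac1\pi\sqrt{(1-2/r)N/b},\qquad c=\frac{\delta H_m}{\sqrt n}.$$
We have $|\mathcal T|=(1-2/r)n\le N/r$, so $(1-1/r)|\mathcal T|\le N/b\le n$. Therefore
$$\delta\le\frac{\sqrt n}\pi,\qquad\Big(1-\frac3r\Big)\frac{H_m}\pi\le c\le\frac r\pi.\tag{10}$$

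### 4.1 A hard function

Let $X$ have the orthonormal basis $w_0,w_1,\dots,w_n,w_\infty,o_0,\dots,o_{N-1}$. The subspace to be hidden during stage $t$ is
$$Y_t=\operatorname{span}(w_{t+1},\dots,w_n,w_\infty).$$
Define the orthonormal vectors
$$u=\frac1{\sqrt n}\sum_{l=1}^nw_l,\qquad v=\sqrt{1-r^{-6}}\,w_0+r^{-3}w_\infty,$$
and, for $t\in\mathcal T$, the slopes
$$\gamma_t^+=\delta\sum_{i=1}^m\frac{w_{t+i}}i+\frac{w_\infty}r,\qquad\gamma_t^-=\frac{c\sqrt n}t\sum_{l=1}^tw_l+\frac{w_\infty}r.$$
Let $f$ be the envelope (4) of
$$\psi(y)=\max\Big\{1+r^2\langle v,y\rangle,\ \ \max_{t\in\mathcal T,\ \pm}\ \big(\langle\gamma_t^\pm,y\rangle-\eta t\big)\Big\}.$$
We call $1+r^2\langle v,y\rangle$ the initial piece.

By (9) and (10), every piece has a slope of norm at most $\sqrt n$. Indeed, the squared norms of $r^2v$, $\gamma_t^+$ and $\gamma_t^-$ are at most $r^4$, $n/6+1$ and $c^2r+1$, respectively.

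All the slopes $\gamma_t^\pm$ have the same projection on the plane $X_0=\operatorname{span}(u,v)$, namely
$$\bar\gamma=cu+r^{-4}v.$$
The point $x^\circ=-(1-1/r)u-v/r$ lies in $X_0$ and in the unit ball. At this point, the initial piece equals $1-r\le-c$, and every other piece is at most $\langle\bar\gamma,x^\circ\rangle$. Hence
$$\psi(x^\circ)\le-(1-1/r)\,c.\tag{11}$$

**Lemma 2.** Let $t\in\mathcal T$, let $x\perp Y_t$, and let $y$ be the proximal point of $x$. Then:

1. $f(x)\ge-1$.
2. The coordinate of $\nabla f(x)$ along $w_l$ lies in $[0,\delta/(l-t)]$ if $t<l\le t+m$, and vanishes if $t+m<l\le n$. Its coordinate along $w_\infty$ lies in $[0,1/r]$.
3. $\psi(y)\ge\langle\bar\gamma,y\rangle+r^{-6}/2$.

*Proof.* For item 1, bound $\psi$ from below in (4) by the piece of slope $\gamma_t^+$, and drop the constraint. Since $\langle\gamma_t^+,x\rangle=0$, this gives $f(x)\ge-\eta n-n/(2K)$, which is at least $-1$ by (9).

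For item 2, take $\rho$ and $g$ as in (5), and let $x'=\rho x$. Then $x'\perp Y_t$ and $\|y-x'\|\le\sqrt n/K$. Each piece thus changes by at most $n/K$ between $x'$ and $y$. For $s>t$,
$$\langle\gamma_s^+,x'\rangle=\langle\gamma_t^+,x'\rangle=0,\qquad\langle\gamma_s^-,x'\rangle=\frac ts\langle\gamma_t^-,x'\rangle\le\max\{0,\langle\gamma_t^-,x'\rangle\}.$$
So at $x'$, each piece of index $s>t$ lies below a piece of index $t$ by at least $\eta>2n/K$. It is therefore inactive at $y$.

Hence $g$ is a convex combination of $r^2v$ and the $\gamma_s^\pm$ with $s\le t$. Each of these vectors satisfies the coordinate bounds of item 2. By (5), $\nabla f(x)$ and $\rho g$ have the same projection on $Y_t$, which proves item 2.

For item 3, average three pieces at $x'$. Give weight $r^{-6}$ to the initial piece, and weight $t/n\le1-1/r$ to the piece of slope $\gamma_t^-$. Give the remaining weight to the piece of slope $\gamma_t^+$. Since $\frac tn\langle\gamma_t^-,x'\rangle=c\langle u,x'\rangle$, we find
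$$\psi(x')\ge\langle\bar\gamma,x'\rangle+r^{-6}-\eta n.$$
Replacing $x'$ by $y$ on both sides costs at most $2n/K$. Finally, $\eta n+2n/K\le5n^2/K\le20r^{-14}\le r^{-6}/2$ by (9). ∎

### 4.2 One bad realization

**Lemma 3.** For every span method, there exist $e_0,\dots,e_{N-1}\in X$ with the following properties.

1. The family $u,v,e_0,\dots,e_{N-1}$ is orthonormal.
2. When the method is run on $f$ with $\varepsilon_k=\sqrt N e_k$, its iterates satisfy $x_k\perp Y_{t(k)}$ for all $k\in[N]$.
3. $|\langle\gamma_t^\pm,e_k\rangle|\le2n\sqrt{r/N}$ for all $t$ and $k$.

*Proof.* We construct the vectors one at a time. Along with orthonormality, we maintain that $e_j$ has no component along $o_i$ for $i>j$, and that
$$\hat g_j=\nabla f(x_j)+\sqrt Ne_j\ \perp\ Y_{t(j)}.\tag{12}$$
The subspaces $Y_t$ decrease with $t$, so (12) implies item 2.

Suppose $e_0,\dots,e_{k-1}$ are constructed. Then $x_k$ is determined, and $x_j\perp Y_{t(j)}$ for all $j\le k$. Let $t=t(k)$. Let $Q$ be the orthogonal projection on $Y_t$, and $\Pi$ the one on $\operatorname{span}(u,v,e_0,\dots,e_{k-1})$. We claim that
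$$\|\Pi z\|^2\le\Big(1-\frac1{4r}\Big)\|z\|^2\qquad\text{for all }z\in Y_t.\tag{13}$$

By (12), $Qe_j=-Q\nabla f(x_j)/\sqrt N$ for $j<k$. Write $z=z'+z''+z_\infty w_\infty$, where $z'=\sum_{i=1}^mz_iw_{t+i}$ and $z''\in\operatorname{span}(w_l:t+m<l\le n)$. Each stage $t-s$, with $s\ge0$, contains at most $b$ queries. Item 2 of Lemma 2 and inequality (3) therefore give
$$\sum_{j<k}\langle e_j,z'+z''\rangle^2\le\frac{b\delta^2}N\sum_{s\ge0}\Big(\sum_{i=1}^m\frac{|z_i|}{i+s}\Big)^2\le\Big(1-\frac2r\Big)\|z'\|^2.$$
Since $m/n=1/(2r^2)$ and $t\ge n/r$, the Cauchy–Schwarz inequality gives
$$\langle u,z'+z''\rangle^2\le\Big(\frac{\|z'\|}{\sqrt2\,r}+\sqrt{1-\frac1r}\,\|z''\|\Big)^2\le\Big(1-\frac1{2r}\Big)\Big(\frac{\|z'\|^2}r+\|z''\|^2\Big).$$
Moreover, $\langle v,z'+z''\rangle=0$. Adding these contributions,
$$\|\Pi(z'+z'')\|^2\le\Big(1-\frac1{2r}\Big)\|z'+z''\|^2.$$
Item 2 of Lemma 2 also gives $\|\Pi w_\infty\|^2\le r^{-6}+r^{-2}\le1/(4r)$. The triangle and Cauchy–Schwarz inequalities now yield (13).

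By (13), the symmetric operator $Q(I-\Pi)$ on $Y_t$ is at least $I/(4r)$. Let $h=-Q\nabla f(x_k)/\sqrt N$. By Lemma 2 and (10), $\|h\|^2\le n/N$. Choose $z\in Y_t$ with $Q(I-\Pi)z=h$, and put $e'=(I-\Pi)z$. Then
$$\|e'\|^2=\langle z,h\rangle\le4r\|h\|^2\le4rn/N\le1.$$
Set $e_k=e'+\sqrt{1-\|e'\|^2}\,o_k$. This is a unit vector orthogonal to $u,v,e_0,\dots,e_{k-1}$. It satisfies $Qe_k=h$, which is (12). Finally,
$$|\langle\gamma_s^\pm,e_k\rangle|=|\langle\gamma_s^\pm,e'\rangle|\le\sqrt n\,\sqrt{4rn/N}$$
for all $s\in\mathcal T$, which is item 3. ∎

### 4.3 From one realization to $q$-wise independent noise

We need a $q$-wise independent sequence whose realizations barely overlap.

**Lemma 4.** There exist $D\in\mathbb N$, a finite set $\Theta$, vectors $s_k^\theta\in\mathcal S=\{\pm\mathbf e_1,\dots,\pm\mathbf e_D\}$ for $\theta\in\Theta$ and $k\in[N-1]$, and a subset $\Theta_0$ with $|\Theta_0|\ge(1-1/r)|\Theta|$, such that:

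1. If $\theta$ is uniform on $\Theta$, any $q$ of the vectors $s_k^\theta$ are independent and uniform on $\mathcal S$.
2. For $\theta\in\Theta_0$, the vectors $s_0^\theta,\dots,s_{N-1}^\theta$ are orthonormal.
3. For distinct $\theta,\theta'\in\Theta_0$, fewer than $2q$ pairs $(k,l)$ satisfy $\langle s_k^{\theta'},s_l^\theta\rangle\ne0$.

*Proof.* Let $\mathbb F$ be a field whose size $P=2D$ is a large power of two, and fix distinct $\omega_0,\dots,\omega_{N-1}\in\mathbb F$. Let $\Theta$ be the set of polynomials of degree less than $q$ over $\mathbb F$. Given bijections $\phi_k:\mathbb F\to\mathcal S$, put $s_k^\theta=\phi_k(\theta(\omega_k))$. By polynomial interpolation, item 1 holds for every choice of bijections.

Call $\theta$ regular if its $N$ vectors are orthonormal. Let $\Theta_0$ consist of the regular $\theta$ that satisfy the bound of item 3 against every other regular $\theta'$. It remains to make $\Theta_0$ large. Draw the bijections uniformly and independently, and fix $\theta$. It fails to be regular with probability at most $N^2/P$.

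Suppose $\theta\ne\theta'$ are both regular and have at least $2q$ non-orthogonal pairs. By regularity, no two of these pairs share a first index or a second index. The set $A=\{k:\theta(\omega_k)=\theta'(\omega_k)\}$ has at most $q-1$ elements, and each $k\in A$ gives the pair $(k,k)$. So at least $q+1$ pairs have both indices outside $A$.

Any $q+1$ such pairs involve $2q+2$ distinct evaluations of the bijections, at most two for each bijection. Revealed one at a time, each evaluation is uniform over at least $P-1$ values. A given list of $q+1$ coincidences up to sign thus has probability at most $(2/(P-1))^{q+1}$. A union bound over $\theta'$ and over the lists gives
$$\mathbb P(\theta\notin\Theta_0)\le\frac{N^2}P+P^q\Big(\frac{2N^2}{P-1}\Big)^{q+1}.$$
For large $P$, this is at most $1/r$. Averaging over $\theta$ shows that some choice of bijections gives $|\Theta_0|\ge(1-1/r)|\Theta|$. ∎

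*Proof of Theorem 2.* Let $e_k$ and $x_k$ be given by Lemma 3, and decompose orthogonally
$$X=X_0\oplus\operatorname{span}(e_0,\dots,e_{N-1})\oplus X_1.$$
Let $\tilde X$ be the orthogonal sum of $X_0$, of $\mathbb R^D$, and of one copy of $X_1$ for each $\theta\in\Theta_0$. For $\theta\in\Theta_0$, let $U_\theta:X\to\tilde X$ be the linear isometry that fixes $X_0$, maps $e_k$ to $s_k^\theta$, and maps $X_1$ to the copy indexed by $\theta$.

Let $\tilde f\in\mathcal F_{0,K}$ be the envelope of
$$\tilde\psi(\tilde y)=\max_{\theta\in\Theta_0}\psi(U_\theta^\top\tilde y).$$
This function is deterministic, and its minimizers lie in the unit ball. Since $U_\theta^\top x^\circ=x^\circ$ for all $\theta$, (11) gives $\tilde f_\star\le-(1-1/r)c$. Draw $\theta$ uniformly from $\Theta$ and set $\varepsilon_k=\sqrt Ns_k^\theta$. By Lemma 4, this noise belongs to $\Omega_q$.

We first show that the copies do not interfere. Let $\theta\ne\theta'$ belong to $\Theta_0$, let $k\in[N]$, and let $y$ be the proximal point of $x_k$ for $\psi$. For any slope $\gamma=\gamma_t^\pm$,
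$$\langle\gamma,U_{\theta'}^\top U_\theta y\rangle=\langle\bar\gamma,y\rangle+\sum_{j,l}\langle s_j^{\theta'},s_l^\theta\rangle\langle\gamma,e_j\rangle\langle e_l,y\rangle.$$
The sum has fewer than $2q$ nonzero terms, and their indices $l$ are distinct. By $\|y\|\le1$, item 3 of Lemma 3, $q/N\le1/K$ and (9), it is at most
$$\sqrt{2q}\cdot2n\sqrt{r/N}\le4\sqrt2\,r^{-13/2}\le r^{-6}/2.$$
By item 3 of Lemma 2, every piece of slope $\gamma_t^\pm$ is therefore at most $\psi(y)$ at the point $U_{\theta'}^\top U_\theta y$. The initial piece takes the same value at this point as at $y$, because $v\in X_0$. Hence $\tilde\psi(U_\theta y)=\psi(y)$, and so $\tilde f(U_\theta x_k)\le f(x_k)$.

Conversely, $\tilde f\ge f\circ U_\theta^\top$ everywhere, since $\tilde\psi\ge\psi\circ U_\theta^\top$ and $U_\theta^\top$ does not increase norms. The differentiable function $\tilde f-f\circ U_\theta^\top$ is thus nonnegative and vanishes at $U_\theta x_k$. It follows that
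$$\tilde f(U_\theta x_k)=f(x_k),\qquad\nabla\tilde f(U_\theta x_k)=U_\theta\nabla f(x_k).$$

Now run the method on $\tilde f$, on the event $\theta\in\Theta_0$. By induction, it queries the points $U_\theta x_k$ and receives the answers $U_\theta\hat g_k$. Indeed, it observes the same scalar products and function values as in Lemma 3, and so it chooses the same coefficients.

By item 1 of Lemma 2, the final error on this event is at least $(1-1/r)c-1$. Outside this event, it is nonnegative. By (9) and (10), the expected error is at least
$$\Big(1-\frac2r\Big)c-1\ge\Big(1-\frac5r\Big)\frac{H_m}\pi-1\ge\frac{H_m}\pi-3.$$
Finally, $H_m\ge\log(m+1)\ge\frac12\log K-9\log r$, and $\frac9\pi\log r+3\le4\log\log K$ for $K\ge e^{128}$. ∎

**Remark 1.** Theorem 2 should not be expected to hold for methods that can toss many coins. Such a method may query $x$ and $x_0$ in random order and subtract the answers, obtaining $\nabla f(x)-\nabla f(x_0)\pm(\varepsilon_k-\varepsilon_{k+1})$. If the coins are independent of the noise, the random sign restores conditional centering. This device is classical in stochastic approximation [26].

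## 5 Applications: the price of limited independence

**Smooth convex functions.** The two theorems answer the question of Section 1.

**Corollary 1.** If $e^{128}\le\Lambda\le N/q$, then both $\mathcal R_q$ and $\mathcal R_{\rm unc}$ equal
$$\Big(\frac{\log\Lambda}{2\pi}+O(\log\log\Lambda)\Big)\frac{\sigma R}{\sqrt N},$$
with an absolute implied constant. Moreover, for fixed $L,R,\sigma$ and $q=q(N)\ge2$, the following hold as $N\to\infty$.

1. If $q\le\sqrt N$, then $\mathcal R_q\sim\mathcal R_{\rm unc}\sim\dfrac{\sigma R\log N}{4\pi\sqrt N}$.
2. If $q\le N^{1-a}$ for a fixed $a>0$, then $\mathcal R_q=\Theta(\log N/\sqrt N)$.
3. $\mathcal R_q=O(1/\sqrt N)$ if and only if $q=\Omega(N)$.

*Proof.* For $e^{128}\le\Lambda\le N$, apply Theorem 1 with $T=\lceil\sqrt\Lambda\rceil$. Then $2LR^2/T^2\le2\sigma R/\sqrt N$ and $T\le\sqrt N+1$, so
$$\mathcal R_q\le\mathcal R_{\rm unc}\le\Big(\frac{\log\Lambda}{2\pi}+O(1)\Big)\frac{\sigma R}{\sqrt N}.$$
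Theorem 2 with $K=\min\{\Lambda,N/q\}$ gives the lower bounds. This proves the first claim. Since $\log\Lambda=\frac12\log N+O(1)$ for fixed $L,R,\sigma$, it also proves items 1 and 2.

For item 3, if $N/q$ is unbounded, then so is $K$, and so is $\sqrt N\,\mathcal R_q$ by Theorem 2. If $q=\Omega(N)$, use only the first $q$ queries. Their noise terms are independent, so (2) applies. ∎

**Strongly convex functions.** Under conditionally centered noise, the optimal noise term on $\mathcal F_{\mu,L}$ is $O(\sigma^2/(\mu N))$, whatever the condition number $\kappa=L/\mu$ [3]. This can fail even when $q$ grows linearly with $N$.

**Corollary 2.** Let $\kappa$ exceed a sufficiently large absolute constant, and let $2\le q\le N/\kappa$. For every span method, there exist $f\in\mathcal F_{\mu,L}$ and $\varepsilon\in\Omega_q$ such that
$$\|x_0-x_\star\|\le\frac{\sigma\,\ell(\kappa)}{\mu\sqrt N}\qquad\text{and}\qquad\mathbb E[f(x_N)-f_\star]\ge\frac{\ell(\kappa)^2\sigma^2}{2\mu N}.$$

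*Proof.* Let $x_0=0$ and $R=\sigma\ell(\kappa)/(\mu\sqrt N)$. Running the method on $f=f_0+\frac\mu2\|\cdot\|^2$ defines a span method for $f_0$. Indeed, by induction, each $x_k$ is a known linear combination of the earlier answers for $f_0$.

Apply Theorem 2 to this method, with smoothness $L-\mu$ and $K=\kappa$. This is allowed because $(L-\mu)R\sqrt N/\sigma=(\kappa-1)\ell(\kappa)\ge\kappa$. The resulting $f_0$ has a minimizer of norm at most $R$. Hence so does $f$, and $f_\star\le\min f_0+\mu R^2/2$. Since $f\ge f_0$, the expected error is at least $\ell(\kappa)\sigma R/\sqrt N-\mu R^2/2$, which is the claimed value. ∎

**The orthogonality constraints of [1].** Consider the SDP of [1] on $\mathcal F_{0,L}$, with variance bound $\sigma^2$, initial condition $\|x_0-x_\star\|\le R$ and objective $f(x_N)-f_\star$. Delete the second family of constraints in (1).

The expected function values and Gram matrix of any instance with noise in $\Omega_q$ are feasible for this reduced SDP. Conversely, by smooth convex interpolation [6, Theorem 4], each feasible point comes from a function in $\mathcal F_{0,L}$ and a deterministic orthogonal noise sequence. Such a sequence belongs to $\Omega_{\rm unc}$.

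The value of the reduced SDP, minimized over fixed-step methods, thus lies between $\mathcal R_q$ and the bound of Theorem 1. For fixed $L,R,\sigma$, it is asymptotic to $\sigma R\log N/(4\pi\sqrt N)$. The reduced SDP therefore gives the asymptotically exact minimax risk for every $2\le q\le\sqrt N$.

## 6 Conclusion

Deterministic span methods attain the classical stochastic rate on smooth convex functions only if the order of independence of the noise is proportional to the number of queries. Up to order $\sqrt N$, independence gives no first-order gain over uncorrelated noise. In that range, method (6) is asymptotically minimax optimal, including its constant.

**Extensions.** For $q$ between $\sqrt N$ and $N$, our bounds do not determine the leading constant. When $q=N^{1-o(1)}$ and $q=o(N)$, they do not determine the order of the loss either. It also remains open how the loss depends on the dimension, whether Theorem 2 extends to deterministic methods that leave the span of their answers, and how many random bits a method needs in order to avoid the logarithm.
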